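\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\G}{\mathbf{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Basanos: A Few Random Checks Exponentially Reduce\\ Distortion in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter server that gives every gradient task (file) to $r$ of its $K$ workers can still be misled when $q$ of them collude. The worst-case guarantee stated for the Aspis scheme is $\frac12\binom{2q}{r}$ corrupted files out of $\binom Kr$. We show that the server can do exponentially better in $r$ by recomputing a single randomly chosen file. With $t$ such \emph{checks}, the optimal expected number of corrupted files is
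\[
\binom{q+\lfloor q/(t+1)\rfloor}{r},
\]
up to a factor that is polynomial in $t$ and independent of $K$, $q$ and $r$. Our method, \emph{Basanos}, attains this bound in polynomial time for every fixed $t$ and asks nothing more of the workers. A variant is optimal on every task assignment, up to a factor that depends only on $t$. With $O(r^4/\gamma^2)$ checks we reach $(1+\gamma)\binom qr$, essentially the number of files held by adversaries alone. Without checks, we prove that $\frac12\binom{2q}{r}$ is the exact optimum. It is attained by a simple matching rule, whereas the clique rule of Aspis can exceed it.
\end{abstract}

\section{Introduction}
In synchronous distributed training, a \emph{parameter server} (PS) splits each batch into files, collects their gradients from a cluster of workers and updates the model. Some workers may be \emph{Byzantine}: they return whatever they like and may coordinate. Replicating every file $2q+1$ times defeats $q$ such workers \cite{draco}, but this is too expensive when $q$ is a constant fraction of the cluster. With a smaller redundancy $r$ some files will be corrupted, and the goal is to keep their number low.

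Konstantinidis and Ramamoorthy proposed \emph{Aspis} \cite{aspis} for this regime. It gives one file to every $r$-subset of the $K$ workers and looks for a large set of workers who agree with each other. Their main theorem \cite[Theorem 1]{aspis} states that, for odd $r$ and $q<K/2$, an optimal attack corrupts $\frac12\binom{2q}{r}$ files. Only $\binom qr$ files have no honest worker, so for large $q$ the ambiguity about who is honest costs a factor of about $2^{r-1}$. When $q$ is close to $K/2$ and $r\ll K$, almost half of the files are lost.

The PS in this model holds the data and the model parameters, so it can compute the gradient of a file itself. We call this a \emph{check}, and we ask how much of the factor $2^{r-1}$ a few checks can remove.

\subsection{Contributions}
Let $c_t$ be the smallest worst-case expected number of corrupted files that can be achieved on the Aspis assignment with $t$ checks, and let $s=\lfloor q/(t+1)\rfloor$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor}) is that, for $t<q$ and $r<q+s\le K$,
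\begin{equation}\label{eq:main}
\frac{1}{(t+2)^2}\binom{q+s}{r}\ \le\ c_t\ \le\ \frac{(t+2)^3}{2}\binom{q+s}{r}.
\end{equation}
Thus one check replaces $2q$ by $3q/2$, two checks replace it by $4q/3$, and so on. The fraction of corrupted files decays exponentially in $r$ whenever $q/K<(t+1)/(t+2)$, which allows an adversarial majority as soon as $t\ge1$. We prove the analogue of \eqref{eq:main} for every task assignment.

We also settle both ends of the trade-off with the right constant. Without checks, $c_0=\frac12\binom{2q}{r}$ for $2q\le K$, and no other assignment has a smaller fraction of corrupted files. The bound stated in \cite{aspis} therefore cannot be lowered without a further resource such as checks. Attaining it takes a new rule (Theorem~\ref{thm:matching}), because the clique rule can be forced to lose $\binom{2q-1}{r}$ files (Remark~\ref{rem:clique}). At the other end, $c_t\le(1+16r^2/\sqrt t)\binom qr$ for $t\ge256r^2$ (Theorem~\ref{thm:many}). The whole factor $2^{r-1}$ is thus removed, up to any fixed accuracy, by a number of checks that does not grow with the cluster.

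The checks have to be random. For fixed $r$, a PS that makes $o(q)$ predictable checks still loses $(\frac12-o(1))\binom{2q}{r}$ files (Theorem~\ref{thm:lower}).

\subsection{Related Work}
One line of defenses uses \emph{robust aggregation} \cite{krum,yin}, which limits the influence of corrupted gradients. It can be applied to the output of our method.

A second line uses \emph{redundancy} and \emph{detection}. \emph{DRACO} \cite{draco} recovers the exact gradient when $r\ge2q+1$. \emph{DETOX} \cite{detox} uses a smaller $r$ against randomly placed adversaries, and \emph{ByzShield} \cite{byzshield} bounds the worst-case distortion of majority voting through expansion. The journal version of Aspis \cite{aspisplus} adds a convergence analysis and a design-based scheme for weaker attacks.

The closest work to ours adds \emph{local computations} at the PS. Hofmeister et al.\ \cite{hofmeister} introduced them and showed that, for fractional repetition with $r\ge q+1$, the optimal number for exact recovery is $\lfloor q/(r-q)\rfloor$. General assignments are treated in \cite{jain,rajesh,wullner}. These results need an honest worker on every file, so they do not apply when $r\le q$. Our upper bound in \eqref{eq:main} holds for all $r$ and vanishes exactly when $r>q$ and $t\ge\lfloor q/(r-q)\rfloor$, so it contains their threshold as a special case. We do not pursue their savings in communication. We borrow their use of a check to expose a liar, and our lower bounds adapt their symmetrization attack.

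Several tools come from other areas. Building a short list and choosing from it with trusted data is the approach of \emph{semi-verified learning} \cite{csv}; see \cite{meister,zeng} for crowdsourcing versions of that model. Comparing two candidates at a random point where they differ is standard and appears, for instance, in \cite{refereed}. Setting aside pairs who disagree is used in corruption detection \cite{jmr}, and our branching step is in the style of Kleitman and Winston \cite{kw}. Lemma~\ref{lem:cut} is an agreement-hypergraph argument from list decoding \cite[Lemma 2.3]{agglz}. The count in Lemma~\ref{lem:pair} is a fixed-size analogue of a bound on hypergraph unreliability \cite{clp}. We prove all of these in the form in which we use them.

\section{Distributed Training Formulation}\label{sec:model}
We study one iteration, so the adversaries may change between iterations. The worker set is $\calU$, with $|\calU|=K$ and a fixed order on the workers. We use the convention $\binom ab=0$ for $b<0$ or $b>a$.

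\textbf{Task assignment}: The batch is split into $f$ files, and each file is given to a \emph{group} of $r\ge1$ workers. We write $F$ both for a file and for its group; different files may have the same group. A \emph{table} assigns a vector in $\mathbb R^d$ to each file. The true gradients form a table $g=(g_F)$. As in \cite{aspis}, nothing is assumed about the loss, so $g$ is arbitrary.

\textbf{Adversary model}: Each worker $u\in F$ returns a report $\hat g_F^{(u)}$. There is an unknown set $A$ of at most $q$ adversaries, where $1\le q<K$. The workers in $H=\calU\setminus A$ always report $g_F$. The adversaries know $g$, the assignment and the defense, and they may collude. The random choices of the PS are made after the reports have arrived. We say that $u$ \emph{lies} on $F$ if $\hat g_F^{(u)}\ne g_F$.

\textbf{Training}: After receiving the reports, the PS makes at most $t$ adaptive checks, each of which reveals $g_F$ for one file $F$. It does not contact the workers again. It then outputs a table $x$, which is passed to the aggregation rule. We call this procedure a \emph{decoder}.

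\textbf{Metrics}: Let $\dist(x,y)$ be the number of files on which two tables differ. The number of corrupted files is $\dist(x,g)$; a discarded file counts as corrupted. The \emph{distortion} of a decoder is the supremum of $\E\dist(x,g)$ over $g$, $A$ and the reports. Dividing it by $f$ gives the \emph{distortion fraction} $\epsilon$.

\section{Task Assignment}
Our main case is the \emph{subset assignment} of Aspis, which has one file for each $r$-subset of $\calU$. For a general assignment, let $e(m)$ be the largest number of files whose groups lie in one set of at most $m$ workers. Averaging over all $m$-sets gives
\begin{equation}\label{eq:avg}
\frac{e(m)}{f}\ \ge\ \binom mr\Big/\binom Kr\qquad(m\le K),
\end{equation}
with equality for the subset assignment. Throughout, we write
\[
s=\left\lfloor\frac{q}{t+1}\right\rfloor,\qquad M=\binom{q+s}{r}.
\]
We will see that $e(q+s)$ governs the distortion achievable with $t$ checks.

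\section{Adversarial Detection}
The \emph{disagreement graph} $\G$ has vertex set $\calU$, and two workers are adjacent if their reports differ on some common file. It is the complement of the graph used in \cite{aspis}. Let $N(u)$ be the set of neighbors of $u$. We use two facts repeatedly. If $u$ is honest, then $N(u)\subseteq A$. If $u$ lies on $F$, then $F\cap H\subseteq N(u)$.

\begin{remark}\label{rem:clique}
When there is a unique largest set of mutually agreeing workers, Aspis declares that set honest. This can be exploited. Let $2\le r<q<K/2$ and $|A|=q$, and fix $D\subset H$ with $|D|=q-1$. The adversaries report a common wrong value on each of their files inside $A\cup D$ and tell the truth elsewhere. The edges of $\G$ are then exactly the pairs between $A$ and $D$, so the unique largest agreeing set is $\calU\setminus D$. Aspis drops the files inside $D$ and accepts a wrong value on every other file inside $A\cup D$. It loses
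\[
\binom{2q-1}{r}=\Big(1-\frac r{2q}\Big)\binom{2q}{r}>\frac12\binom{2q}{r}
\]
files. For $q=4$ and $r=3$ it accepts $34$ wrong values, against a stated bound of $28$. The count in \cite{aspis} treats files decided by majority vote and does not cover this case.
\end{remark}

\subsection{Detection by Matching}
We first give a decoder that does attain $\frac12\binom{2q}{r}$.

\begin{algo}[Matching rule]\label{alg:matching}\leavevmode
\begin{enumerate}[nosep]
\item Find a maximal matching in $\G$ and order its pairs.
\item If a file has an unmatched worker, adopt that worker's report.
\item Otherwise, if $r$ is odd, take the first pair that meets the file in exactly one worker and adopt that worker's report. If $r$ is even, adopt the report of a uniformly random member of the file.
\end{enumerate}
\end{algo}

Every matched pair contains an adversary, and Step 3 trusts its two members equally often. This leads to the next theorem, which is proved in Appendix~\ref{app:matching}.

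\begin{theorem}\label{thm:matching}
On the subset assignment, Algorithm~\ref{alg:matching} has distortion at most $\frac12\binom{2q}{r}$. It makes no checks, does not need to know $q$, and is deterministic for odd $r$. More generally, for $0\le t\le q$,
\begin{equation}\label{eq:elim}
c_t\le\frac12\binom{2q-t}{r}+\frac12\binom tr.
\end{equation}
\end{theorem}

\subsection{Detection with Few Checks}
The bound \eqref{eq:elim} comes from exposing one adversary per check, which achieves little when $q$ is large. Basanos instead uses each check to rule out an entire explanation of the reports. There can be exponentially many explanations, but we will show that their tables fall into at most $t+1$ clusters.

A \emph{candidate} is a pair $(Z,x)$, where $Z$ is a set of at most $q$ suspected workers and $x$ is a table. A file $F$ is \emph{exceptional} for the candidate if some worker in $F\setminus Z$ reported a value other than $x_F$. Note that $(A,g)$ is a candidate with no exceptional files. For a set $Z$, let $x^Z_F$ be the report of the first worker in $F\setminus Z$, or $0$ if $F\subseteq Z$.

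\begin{algo}[Basanos, with parameters $\Delta$, $\beta$ and $R$]\label{alg:main}\leavevmode
\begin{enumerate}[nosep]
\item \emph{Branch.} Run the following recursion from $Z=\emptyset$. If $|Z|>q$, end the branch. Otherwise, if $\G-Z$ has maximum degree at most $\Delta$, record $(Z,x^Z)$ and end the branch. Otherwise, pick a vertex $v$ of degree greater than $\Delta$ in $\G-Z$, and recurse on both $Z\cup\{v\}$ and $Z\cup N(v)$.
\item \emph{Filter.} Discard the recorded candidates with more than $\beta$ exceptional files.
\item \emph{Thin.} From the tables of the remaining candidates, greedily choose a maximal list with all pairwise distances greater than $R$.
\item \emph{Check.} While the list has at least two tables, take two that are farthest apart. Check a uniformly random file on which they differ, and delete one of the two that is wrong on it.
\item Output the last table.
\end{enumerate}
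\end{algo}

The following is our main theorem (see Appendix~\ref{app:main} for the proof).

\begin{theorem}\label{thm:main}
Let $t\ge0$. In each of the following settings, Algorithm~\ref{alg:main} makes at most $t$ checks.
\begin{enumerate}[label=(\alph*)]
\item On the subset assignment, with $\Delta=s$, $\beta=M$ and $R=\binom{t+3}{2}M$, its distortion is at most
\[
(t+1)\binom{t+3}{2}M\ \le\ \frac{(t+2)^3}{2}\binom{q+\lfloor q/(t+1)\rfloor}{r}.
\]
\item On any assignment, with $\Delta=\beta=0$ and $R=2^te(q+s)$, its distortion is at most $(t+1)\,2^t\,e(q+s)$.
\end{enumerate}
\end{theorem}

In setting (a) there are at most $(q+1)^t$ recorded candidates, so the running time is polynomial for fixed $t$. In setting (b) there are at most $2^q$, so the worst-case time is exponential, as it is for the clique enumeration in Aspis. Details are in Appendix~\ref{app:complexity}.

\subsection{Detection with Many Checks}
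For small $r$, the constant in Theorem~\ref{thm:main} outweighs the gain in the binomial coefficient. The next decoder uses more checks and has a constant close to $1$. It resolves all disputes inside a random panel of workers, and then lets the panel rank everybody.

\begin{algo}[Panel rule, for $t<q$]\label{alg:panel}\leavevmode
\begin{enumerate}[nosep]
\item Put each worker in a set $W$ independently with probability $p=t/(2q)$. Set $W'=W$.
\item While two workers in $W'$ are adjacent, check a file on which they disagree and delete from $W'$ one of the two who lied. If a $(t+1)$-st check is needed, run Algorithm~\ref{alg:matching} instead.
\item Give each worker $u$ the score $\sigma(u)=|N(u)\cap W'|$. For each file, adopt the report of a member with the lowest score.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:many}
If $t\ge256r^2$, then
\[
c_t\le\Big(1+\frac{16r^2}{\sqrt t}\Big)\binom qr.
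\]
For $t<q$, this bound is achieved by Algorithm~\ref{alg:panel}.
\end{theorem}
The proof is in Appendix~\ref{app:many}.

\subsection{Optimal Adversarial Strategy}
To see why one check cannot beat $3q/2$, take $3q/2$ workers and split them into three equal parts. Split the files inside this set into three classes, and let the $i$-th part dissent from the others on the $i$-th class. Any one part could be the honest one. A check examines a single class, so with probability $2/3$ it leaves two scenarios open. Part (a) below generalizes this attack (see Appendix~\ref{app:lower} for the proof).

\begin{theorem}\label{thm:lower}
Consider any decoder that makes at most $t$ checks.
\begin{enumerate}[label=(\alph*)]
\item On any assignment with $q+s\le K$, its distortion is at least $\frac{2}{t+2}\big\lfloor\frac{e(q+s)}{t+2}\big\rfloor$. For $t=0$ it is at least $\frac12e(2q)$.
\item On any assignment, its distortion is at least $e(q)-t$.
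\item Suppose that each checked file is a deterministic function of the reports and the earlier answers. On the subset assignment with $tr\le q\le K/2$, the distortion is at least $\frac12\binom{2q-2tr}{r}-\frac t2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
If $2q\le K$, then $c_0=\frac12\binom{2q}{r}$. If $t<q$ and $r<q+s\le K$, then \eqref{eq:main} holds. On any assignment with $q+s\le K$ and $e(q+s)\ge t+2$, the optimal distortion lies between $e(q+s)/(t+2)^2$ and $(t+1)2^te(q+s)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:matching}, \ref{thm:main} and \ref{thm:lower}(a), using $\lfloor y\rfloor\ge y/2$ for $y\ge1$. For \eqref{eq:main}, the hypotheses give $s\ge1$ and $M\ge q+s\ge t+2$.
\end{proof}

\section{Distortion Fraction Evaluation}
Table~\ref{table} lists the resulting distortion fractions for large clusters. The change is largest near an honest majority of one. For $K=2q+1$, the best fraction without checks is $\frac12(1-r/K)$, while one check gives at most $4(3/4)^r$.

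\begin{table}[ht]
\centering
\caption{Bounds on the optimal $\epsilon$ for the subset assignment as $K\to\infty$, with $q/K\to\alpha>0$ and with $r$ and $t$ fixed.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Checks & Range & Lower bound & Upper bound\\
\midrule
None, or $t$ predictable & $\alpha<\frac12$ & $\frac12(2\alpha)^r$ & $\frac12(2\alpha)^r$\\
One random & $\alpha<\frac23$ & $\frac29(\frac32\alpha)^r$ & $4(\frac32\alpha)^r$\\
$t$ random & $\alpha<\frac{t+1}{t+2}$ & $\frac{2}{(t+2)^2}(\frac{t+2}{t+1}\alpha)^r$ & $\frac{(t+2)^3}{2}(\frac{t+2}{t+1}\alpha)^r$\\
$t\ge256r^2$ random & $\alpha<1$ & $\alpha^r$ & $(1+16r^2/\sqrt t)\,\alpha^r$\\
\bottomrule
\end{tabular}
\end{table}

The one-check upper bound in the table is below $\frac12(2\alpha)^r$ for $r\ge8$. For small clusters, \eqref{eq:elim} is the more useful bound. Take $(K,r,q)=(15,3,7)$, one of the settings tabulated in \cite{aspis}. Without checks, $182$ of the $455$ files can be corrupted. With $1$, $3$ and $7$ checks, the distortion is at most $143$, $83$ and $35$.

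By \eqref{eq:avg} and Theorem~\ref{thm:lower}(a), changing the assignment does not help when $t=0$. For general $t$ it gains at most a factor polynomial in $t$, provided $e(q+s)\ge t+2$. It can, however, reduce the load. Suppose $r\le q+s\le K$, let $\pi=M/\binom Kr$, and give each of $f=\lceil3K/\pi\rceil$ files an independent uniformly random group. By the Chernoff bound, a given $(q+s)$-set contains more than $2\pi f$ files with probability at most $\exp(-K)$. There are fewer than $2^K$ such sets, so some assignment has $e(q+s)\le2\pi f$. Theorem~\ref{thm:main}(b) then gives $\epsilon\le(t+1)2^{t+1}\pi$. The average load $fr/K$ stays bounded as $K\to\infty$ with $r$ and $q/K$ fixed.

\section{Conclusions and Future Work}
With $t$ random checks, the unavoidable damage is, up to a factor depending only on $t$, the number of files that fit inside $q+\lfloor q/(t+1)\rfloor$ workers. The quantity $2q$ in the Aspis bound is the case $t=0$ of this rule.

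Several questions remain. The two sides of \eqref{eq:main} differ by a factor $(t+2)^5/2$, and we do not know the exact constant even for $t=1$. We do not know whether the rate $t^{-1/2}$ in Theorem~\ref{thm:many} is optimal, or whether Theorem~\ref{thm:main}(b) can be achieved in polynomial time. Our guarantees concern the expected number of corrupted files, and we have not run training experiments.

\appendix
\section{Appendix}

\subsection{Asymptotic Complexity}\label{app:complexity}
We leave out the cost of the checks themselves. Comparing the reports on each file takes $O(r^2fd)$ time in total. This yields $\G$ and a witness file for each edge, and lets us replace the reports by short labels. Algorithms~\ref{alg:matching} and \ref{alg:panel} then take $O(K^2+rf)$ time.

For Algorithm~\ref{alg:main}, encode a path of the recursion by writing $0$ for the branch $Z\cup\{v\}$ and $1$ for the branch $Z\cup N(v)$. A $0$ adds one worker to $Z$ and a $1$ adds at least $\Delta+1$. A call with $|Z|\le q$ therefore has a string of length at most $q$ with at most $q/(\Delta+1)$ ones. The strings of the recorded candidates are prefix-free, so padding them with zeros to length $q$ is injective. Hence there are at most
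\[
Q=\sum_{0\le j\le q/(\Delta+1)}\binom qj\le2^q
\]
recorded candidates and $O(qQ)$ calls. The running time is $O\big(Q(K^3+(r+t)f)\big)$.

For $\Delta=s$ we have $q/(s+1)<t+1$, so $Q\le\sum_{j\le t}\binom qj\le(q+1)^t$. If moreover $t\le r\le K-q$, then $Q\le\binom{q+r}{r}\le f$, and the time is bounded by a polynomial in $K$ and $f$ whose degree does not depend on $t$. In setting (b), the number $e(q+s)$ does not depend on the reports and is computed once.

\subsection{Proof of Theorem \ref{thm:matching}}\label{app:matching}
Suppose the matching has $m$ pairs, $b$ of which consist of two adversaries, and that $a$ adversaries are unmatched. Every pair contains an adversary, so $m+a+b=|A|\le q$.

By maximality, unmatched workers agree on all common files. A file with an unmatched worker is therefore corrupted only if all of its unmatched workers are adversaries. There are $\binom{2m+a}{r}-\binom{2m}{r}$ such files.

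Now consider the $\binom{2m}{r}$ files handled in Step 3. The two members of the $i$-th pair are chosen for the same expected number $n_i$ of these files. For even $r$ this is immediate. For odd $r$, exchanging the two members preserves the size of the intersection of a file with every pair. It thus maps the files of one member bijectively to those of the other. We have $2\sum_in_i=\binom{2m}{r}$ and $n_i\le\binom{2m}{r-1}$. So adversaries are chosen for at most $\frac12\binom{2m}{r}+b\binom{2m}{r-1}$ of these files in expectation.

Adding the two contributions and using Pascal's rule,
\begin{align*}
\E\dist(x,g)&\le\binom{2m+a}{r}+b\binom{2m}{r-1}-\frac12\binom{2m}{r}
\le\binom{2m+a+b}{r}-\frac12\binom{2m}{r}\\
&\le\binom{q+m}{r}-\frac12\binom{2m}{r}\le\frac12\binom{2q}{r}.
\end{align*}
The last step uses the convexity of $j\mapsto\binom jr$ on the nonnegative integers.

For \eqref{eq:elim}, start with $Z=\emptyset$. While $|Z|<t$ and two workers outside $Z$ disagree, check a file on which they disagree and add to $Z$ one of the two who lied. If the loop ends with $|Z|<t$, output $x^Z$. It is wrong only on files inside $A$, and $\binom qr$ is at most the right side of \eqref{eq:elim} by convexity.

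Otherwise $|Z|=t$, and at most $q-t$ adversaries remain. Fix $B\subseteq Z$ with $|B|=j<r$. The files with $F\cap Z=B$ induce the subset assignment of redundancy $r-j$ on $\calU\setminus Z$. Apply Algorithm~\ref{alg:matching} to each of these assignments separately. By Vandermonde's identity, the distortion is at most
\[
\binom tr+\frac12\sum_{j<r}\binom tj\binom{2q-2t}{r-j}=\frac12\binom{2q-t}{r}+\frac12\binom tr.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We show that some recorded candidate is close to $g$ (Lemma~\ref{lem:good}), that the list is short (Lemmas~\ref{lem:cut} and \ref{lem:pair}), and that the checks select well from it (Lemma~\ref{lem:select}).

\begin{lemma}\label{lem:good}
Consider the subset assignment. Let $Z\subseteq A$ be such that $\G-Z$ has maximum degree at most $s$. Call a file $F$ \emph{tainted} if $F\subseteq Z$ or some worker in $F\setminus Z$ lies on $F$. Then at most $M$ files are tainted.
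\end{lemma}
\begin{proof}
Let $z=|Z|$ and $y=|A\setminus Z|$. By repeatedly removing a vertex of minimum degree, label $A\setminus Z$ as $w_y,\dots,w_1$ so that $w_i$ has minimum degree in the subgraph induced on $Y_i=\{w_1,\dots,w_i\}$. A tainted file that contains no $w_i$ lies inside $Z$, and there are $\binom zr$ such files.

Fix $i$, and consider the tainted files $F$ for which $i$ is the largest index with $w_i\in F$. Let $\delta$ be the degree of $w_i$ within $Y_i$, and let $k=z+s+i-1$. Every $u\in Y_i$ has at least $\delta$ neighbors in $Y_i$, and hence at most $s-\delta$ honest neighbors. So the set
\[
S_u=Z\cup Y_i\cup(N(u)\cap H)
\]
has at most $k+1-\delta$ elements. Some $u\in F\cap Y_i$ lies on $F$, and then $F\subseteq S_u$.

If $w_i$ lies on $F$, we take $u=w_i$, which leaves at most $\binom{k-\delta}{r-1}$ choices for $F$. Otherwise $u$ disagrees with $w_i$ on $F$, so $u$ is one of the $\delta$ neighbors of $w_i$ in $Y_i$. For each such $u$, at most $\binom{k-\delta}{r-2}$ files inside $S_u$ contain both $u$ and $w_i$. By Vandermonde's identity, the count for this $i$ is at most
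\[
\binom{k-\delta}{r-1}+\delta\binom{k-\delta}{r-2}\le\binom{k}{r-1}.
\]
Summing over $i$ with Pascal's rule, the number of tainted files is at most
\[
\binom{z+s}{r}+\sum_{i=1}^y\binom{z+s+i-1}{r-1}=\binom{z+y+s}{r}\le M.\qedhere
\]
\end{proof}

For the next two lemmas, let $n=t+2$ and let $(Z_1,x^1),\dots,(Z_n,x^n)$ be candidates. For a worker $u$, let $\tau_u=\{i:u\notin Z_i\}$ be the set of candidates that trust $u$.

\begin{lemma}\label{lem:cut}
There is a set $J\subseteq\{1,\dots,n\}$ with $|J|\ge2$ that has the following property. For every nonempty proper subset $T$ of $J$, there are at least $K-q-s$ workers $u$ for which $\tau_u$ meets both $T$ and $J\setminus T$.
\end{lemma}
\begin{proof}
For a nonempty index set $I$, put $w(I)=\sum_u\max\{|\tau_u\cap I|-1,0\}$. Let $\lambda=K-q-q/(n-1)$. Then
\[
w(\{1,\dots,n\})\ge n(K-q)-K=(n-1)\lambda.
\]
Take an inclusion-minimal $J$ with $|J|\ge2$ and $w(J)\ge(|J|-1)\lambda$. Every nonempty proper subset $T$ of $J$ has $w(T)\le(|T|-1)\lambda$; for singletons both sides are zero.

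A worker contributes $1$ to $w(J)-w(T)-w(J\setminus T)$ if $\tau_u$ meets both $T$ and $J\setminus T$, and contributes $0$ otherwise. The number of such workers is therefore at least $(|J|-1)\lambda-(|J|-2)\lambda=\lambda$. It is an integer, and $\lceil\lambda\rceil=K-q-s$.
\end{proof}

\begin{lemma}\label{lem:pair}
In either setting of Theorem~\ref{thm:main}, suppose that each of the $n$ candidates has at most $\beta$ exceptional files. Then $\dist(x^i,x^j)\le R$ for some $i\ne j$.
\end{lemma}
\begin{proof}
Take $J$ from Lemma~\ref{lem:cut} and put $m=q+s$. If a file $F$ is exceptional for none of the candidates, then
\begin{equation}\label{eq:link}
u\in F\ \text{ and }\ i,j\in\tau_u\quad\Longrightarrow\quad x^i_F=\hat g^{(u)}_F=x^j_F.
\end{equation}

\emph{Setting (b).} Here no file is exceptional. Fix distinct $i,j\in J$. For a file with $x^i_F\ne x^j_F$, let $T=\{k\in J:x^k_F=x^i_F\}$. This set contains $i$ but not $j$, so there are at most $2^{n-2}=2^t$ possibilities for it. By \eqref{eq:link}, there is no $u\in F$ for which $\tau_u$ meets both $T$ and $J\setminus T$. By Lemma~\ref{lem:cut}, $F$ then lies in a set of at most $m$ workers that depends only on $T$. Hence $\dist(x^i,x^j)\le2^te(m)=R$.

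\emph{Setting (a).} For a set $S$ of workers, let $\calP(S)$ be the finest partition of $J$ in which each $\tau_u\cap J$ with $u\in S$ lies within one block. Put $\phi(S)=\binom{|\calP(S)|}{2}$. We claim that
\begin{equation}\label{eq:drop}
\sum_{u\notin S}\phi(S\cup\{u\})\le(m-|S|)\,\phi(S).
\end{equation}
Let $\calP(S)$ have $b$ blocks. If $b=1$, both sides vanish, so assume $b\ge2$. Let $k_u$ be the number of blocks that $\tau_u$ meets. If $k_u\ge2$, then $u\notin S$, and adding $u$ to $S$ merges $k_u$ blocks. This lowers $\phi$ by
\[
\binom b2-\binom{b-k_u+1}{2}=\frac{k_u(b-1)+(k_u-2)(b-k_u)}{2}\ge\frac{k_u(b-1)}{2}.
\]
Applying Lemma~\ref{lem:cut} with $T$ equal to each block in turn gives $\sum_{u:k_u\ge2}k_u\ge b(K-m)$. The decreases, summed over the $K-|S|$ workers outside $S$, therefore total at least $(K-m)\phi(S)$. This proves \eqref{eq:drop}.

Let $\Phi_k=\sum_{|S|=k}\phi(S)$, which is nonnegative. Summing \eqref{eq:drop} over all $k$-sets gives $(k+1)\Phi_{k+1}\le(m-k)\Phi_k$. By induction,
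\[
\Phi_r\le\binom mr\Phi_0\le\binom n2M.
\]
So $\calP(F)$ has more than one block for at most $\binom n2M$ files $F$. At most $nM$ files are exceptional for some candidate. On every other file, \eqref{eq:link} shows that all the tables $x^i$ with $i\in J$ agree. Any two of them are thus within distance $\big(\binom n2+n\big)M=\binom{t+3}{2}M=R$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose Step 4 starts with $L$ distinct tables, one of which is within distance $\rho$ of $g$. Then it makes $L-1$ checks, and the output $x$ satisfies $\E\dist(x,g)\le L\rho$.
\end{lemma}
\begin{proof}
Call that table $x^*$. Let $\delta_k\ge1$ be the diameter of the list at the start of round $k$, and let $I_k$ be the indicator that $x^*$ is deleted in round $k$. If $I_k=1$, then both $x^*$ and $x$ are on the list in that round, so $\dist(x,x^*)\le\delta_k$. Hence
\[
\dist(x,g)\le\rho+\sum_{k=1}^{L-1}\delta_kI_k.
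\]
Given the earlier rounds, the file checked in round $k$ is uniform over a set of $\delta_k$ files. The table $x^*$ can be deleted only if it is wrong on that file, which has conditional probability at most $\rho/\delta_k$. So $\E[\delta_kI_k]\le\rho$ for each $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu=M$ in setting (a) and $\mu=e(q+s)$ in setting (b). In both settings $R\ge t\mu$, and the claimed bound is $(t+1)R$.

Follow the path of the recursion that adds $v$ when $v\in A$ and adds $N(v)$ when $v\in H$. It maintains $Z\subseteq A$, so it ends by recording a candidate $(Z,x^Z)$. In setting (a), a file that is not tainted is not exceptional and has $x^Z_F=g_F$, and Lemma~\ref{lem:good} applies. In setting (b), the workers outside $Z$ agree on all common files. Then no file is exceptional, and $x^Z$ is wrong only on files inside $A$. In both settings this candidate passes the filter, and $\dist(x^Z,g)\le\mu$.

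The list therefore has length $L\ge1$. By Lemma~\ref{lem:pair}, $L\le t+1$, so at most $t$ checks are made.

If $L=t+1$, apply Lemma~\ref{lem:pair} to the listed candidates together with $(A,g)$. The listed tables are more than $R$ apart, so one of them is within distance $R$ of $g$. Lemma~\ref{lem:select} gives $\E\dist(x,g)\le(t+1)R$.

If $L\le t$, then by maximality some listed table is within distance $R$ of $x^Z$, and hence within distance $R+\mu$ of $g$. Lemma~\ref{lem:select} gives $\E\dist(x,g)\le t(R+\mu)\le(t+1)R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}
If $t\ge q$, then \eqref{eq:elim} gives $c_t\le c_q\le\binom qr$. So assume $256r^2\le t<q$. We first analyze Algorithm~\ref{alg:panel} with no limit on the number of checks, and call its output $\tilde x$. Only adversaries are deleted, so at most $|W\cap A|$ checks are made. The final set $W'$ contains $W\cap H$ and spans no edge of $\G$.

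For $u\in A$, define
\begin{gather*}
a_u=|N(u)\cap H|,\qquad b_u=|N(u)\cap H\cap W|,\qquad\xi_u=\frac{a_u}{b_u+1},\\
y_u=|\{h\in N(u)\cap H:\sigma(h)\ge\sigma(u)\}|.
\end{gather*}
If a wrong report of $u$ is adopted on $F$, then every honest member of $F$ is counted by $y_u$. Sorting the corrupted files by their number $k$ of honest members gives
\begin{equation}\label{eq:count}
\dist(\tilde x,g)\le\binom qr+\sum_{u\in A}\sum_{k=1}^{r-1}\binom{q-1}{r-k-1}\binom{y_u}{k}.
\end{equation}

\emph{A bound on $y_u$.} Let $\Xi=\sum_{v\in W\cap A}\xi_v$. Each $v\in W'\cap A$ has $b_v=0$, and so $\xi_v=a_v$. Honest workers have only adversarial neighbors, so
\[
\sum_{h\in H}\sigma(h)=\sum_{v\in W'\cap A}a_v\le\Xi.
\]
Since $\sigma(u)\ge b_u$, this gives $y_ub_u\le\Xi$. Also $y_u\le a_u=(b_u+1)\xi_u$. Together these give $y_u^2\le(\Xi+y_u)\xi_u$, and therefore
\begin{equation}\label{eq:y}
y_u\le\xi_u+\sqrt{\Xi\,\xi_u}\le\Big(1+\frac{\sqrt t}{2}\Big)\xi_u+\frac{\Xi}{2\sqrt t}.
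\end{equation}

\emph{Moments.} Fix $1\le k\le r$ and write $\|X\|_k=(\E X^k)^{1/k}$. If $b$ is binomial with parameters $a$ and $p$, then
\[
\E\frac{1}{(b+1)\cdots(b+k)}=\frac{\sum_{j=0}^a\binom{a+k}{j+k}p^{j+k}(1-p)^{a-j}}{p^k(a+1)\cdots(a+k)}\le\frac{1}{p^k(a+1)^k}.
\]
Since $(b+1)\cdots(b+k)\le k!\,(b+1)^k$, we get $\|\xi_u\|_k\le\kappa$, where $\kappa=(k!)^{1/k}/p$.

Next, expand $|W\cap A|^k$ as a sum over $k$-tuples of adversaries. Each entry of a tuple either repeats an earlier entry, in fewer than $k$ ways, or is new, in at most $q$ ways that each contribute a factor $p$. Hence $\E|W\cap A|^k\le(pq+k)^k\le t^k$. The variables $\xi_v$ depend only on $W\cap H$, which is independent of $W\cap A$. Conditioning on $W\cap A$ and applying Minkowski's inequality gives $\|\Xi\|_k\le t\kappa$.

By \eqref{eq:y}, $\|y_u\|_k\le(1+\sqrt t)\kappa\le2\sqrt t\,\kappa$. As $p=t/(2q)$,
\[
\E\binom{y_u}{k}\le\frac{\E y_u^k}{k!}\le\Big(\frac{4q}{\sqrt t}\Big)^k.
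\]

\emph{Summation.} Because $q\ge2r$, for $1\le k\le r-1$ we have
\[
q\binom{q-1}{r-k-1}=(r-k)\binom{q}{r-k}\le(r-1)\Big(\frac{2r}{q}\Big)^k\binom qr.
\]
Substituting into \eqref{eq:count} and using $8r/\sqrt t\le\frac12$,
\[
\E\dist(\tilde x,g)\le\binom qr\bigg(1+(r-1)\sum_{k\ge1}\Big(\frac{8r}{\sqrt t}\Big)^k\bigg)\le\binom qr\Big(1+\frac{16r(r-1)}{\sqrt t}\Big).
\]

\emph{The limit on checks.} The actual algorithm outputs $\tilde x$ unless it falls back on Algorithm~\ref{alg:matching}. A fallback requires $|W\cap A|>t$, which has probability at most $\exp(-t/6)$ by the Chernoff bound. By Theorem~\ref{thm:matching} and $q\ge2r$, the expected number of corrupted files in that case is at most $\frac12\binom{2q}{r}\le3^r\binom qr$. Since $t\ge256r^2$,
\[
3^r\exp(-t/6)\le\exp(-t/12)\le\frac{12}{t}\le\frac{16r}{\sqrt t}.
\]
Adding this contribution proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
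Fix a nonzero vector $\mathbf v\in\mathbb R^d$.

(a) Let $n=t+2$, and let $S$ be a set of $q+s$ workers that contains $e(q+s)$ files. Since $ns\le q+s$, there are disjoint sets $P_1,\dots,P_n\subseteq S$ of size $s$. Split the files inside $S$ as evenly as possible into classes $E_1,\dots,E_n$. The workers in $P_i$ report $\mathbf v$ on their files in $E_i$. All other reports are $0$.

In scenario $i$, the true table $g^i$ equals $\mathbf v$ on $E_i$ and $0$ elsewhere, and the adversaries are the $q$ workers in $S\setminus P_i$. This scenario is consistent with the reports. Indeed, the workers in $P_i$ report according to $g^i$, and the workers outside $S$ hold no file of any class.

Fix the random choices of the decoder, and run it with every check answered by $0$. Let $x$ be its output. At least two classes, say $E_i$ and $E_j$, contain no checked file. This run is therefore the actual run in both scenarios $i$ and $j$, and
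\[
\dist(x,g^i)+\dist(x,g^j)\ge|E_i|+|E_j|\ge2\lfloor e(q+s)/n\rfloor.
\]
Averaging over the $n$ scenarios and over the random choices gives the first claim. For $t=0$ we have $|E_1|+|E_2|=e(2q)$, which gives the second.

(b) Let $A$ be a set of at most $q$ workers that contains $e(q)$ files, and let every report be $0$. Draw the true values of the files inside $A$ independently and uniformly from $\{\mathbf v,2\mathbf v,\dots,\ell\mathbf v\}$, and let all other true values be $0$. Given everything the decoder has seen, each unchecked file inside $A$ is decoded correctly with probability at most $1/\ell$. The distortion is thus at least $(1-1/\ell)(e(q)-t)$. Now let $\ell\to\infty$.

(c) Take disjoint sets $P_1$ and $P_2$ of $q-tr$ workers each, and let $S=P_1\cup P_2$. On the files inside $S$, the workers in $P_i$ report $i\mathbf v$. All other reports are $0$. Run the decoder with every check answered by $0$. This determines the checked files, and the union $Y$ of their groups has at most $tr$ workers.

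In scenario $i\in\{1,2\}$, the true value is $i\mathbf v$ on the unchecked files inside $S$ and $0$ on all other files. The adversaries are $P_{3-i}\cup Y$, a set of at most $q$ workers. Both scenarios are consistent with the reports and with the answers to the checks, so the output has the same distribution in both. The two true tables differ on at least $\binom{2q-2tr}{r}-t$ files. In one of the scenarios, the expected number of corrupted files is at least half of this. \qed

\end{document}
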